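# Comparing geometries: what the $\ell_1$ norm can and cannot gain in kernel two-sample testing

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a kernel two-sample test gain by replacing the $\ell_2$ norm with the $\ell_1$ norm? We show that, in the large-sample limit, the gain is at most an absolute constant. For any kernel, any number of test locations and any null distribution, we construct positive weights on the same locations. The weighted $\ell_2$ test, which is an MMD test, then detects every local alternative with at most $C$ times the sample size of the $\ell_1$ test. As the level tends to zero, $C=2+o(1)$ suffices. The bound by an absolute constant extends to $\ell_p$ for $1\le p\le2$ and fails for every $p>2$. We also determine, up to absolute constants, the sample size that these $\ell_p$ tests need, for arbitrarily correlated features and uniformly in the level. At a fixed sample size the answer is reversed. For one analytic kernel, the choice of locations alone lets the $\ell_p$ permutation test match any permutation test, if and only if $p$ is not an even integer. The $\ell_1$ test can then need exponentially fewer samples than every $\ell_2$ test.

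---

Fast kernel two-sample tests compare two mean embeddings at $J$ locations and reject when the vector of differences has a large norm [3, 11]. Scetbon and Varoquaux [20] proposed the $\ell_1$ norm in place of the Euclidean one. They argued that analytic kernels make this vector dense, and that $\ell_1$ is therefore the better choice. Their power comparison (Propositions 3.1 and 3.4 in [20]) takes a fixed alternative and lets the sample size grow. Both tests then reject with probability tending to one, so the comparison does not say how many observations are saved.

We study that number. We first show that every $\ell_p$ test with $1\le p\le 2$ is matched by one reweighted $\ell_2$ test, against all local alternatives at once, up to a factor that does not depend on the problem. For the normalized statistics L1-ME and L1-SCF, the matching test is the existing ME or SCF test. We then give a formula for the sample size of the $\ell_p$ test. It shows that, at a given level, a large gain for $\ell_1$ requires features with very unequal variances. Finally, we show that the large-sample limit is essential: at a fixed sample size, $\ell_1$ tests can imitate all permutation tests, and $\ell_2$ tests cannot.

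## 1 Prior art: norms of kernel features for two-sample tests

Let $X=\{x_i\}_{i=1}^n$ and $Y=\{y_i\}_{i=1}^n$ be independent i.i.d. samples from $P$ and $Q$ on $\mathbb R^d$. For a bounded measurable feature map $\varphi:\mathbb R^d\to\mathbb R^J$, set
$$\mathbf S_n:=\frac1n\sum_{i=1}^n\bigl(\varphi(x_i)-\varphi(y_i)\bigr).$$
The *$\ell_p$ test* rejects for large $\|\sqrt n\,\mathbf S_n\|_p$. Mean embedding (ME) tests use $\varphi_j=k(\cdot,T_j)$, and smooth characteristic function (SCF) tests use damped sines and cosines. The ME and SCF statistics of [3, 11] take the $\ell_2$ norm after whitening by the empirical covariance. The L1-ME and L1-SCF statistics of [20] take the $\ell_1$ norm. For positive weights $u_j$, the statistic $\sum_ju_j\mathbf S_{n,j}^2$ is the squared empirical Maximum Mean Discrepancy (MMD) [9] of the kernel $\sum_ju_j\varphi_j(x)\varphi_j(y)$.

The closest comparisons of norms concern Gaussian vectors with identity covariance. [17] shows that, for $p<2$, the efficiency of $\ell_p$ relative to $\ell_2$ is below one when $J\to\infty$ at fixed error probabilities. [18] shows that it is asymptotically at most one when the errors vanish at fixed $J$, and finds the value $1.03$ in an example with $J=2$. [13] characterizes the alternatives against which $\ell_p$ tests are consistent as $J\to\infty$; for $p<2$ the criterion involves $\sum_j\min(\theta_j^2,|\theta_j|^p)$. These results rely on independent coordinates and on one of the two limits, whereas kernel features are strongly correlated.

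For correlated coordinates, [8] develops bootstrap approximations for $\ell_p$ statistics, and [2] observes that weak signals enter an $\ell_1$ test quadratically. In the non-Gaussian regime of sparse counts, [5] uses an $\ell_1$ statistic to test discrete distributions optimally. We know of no earlier comparison of $\ell_p$ and $\ell_2$ tests that is uniform in the covariance, the dimension and the level.

## 2 Every $\ell_p$ test with $p\le2$ is matched by an $\ell_2$ test

### 2.1 Measuring the gain

Let $P_m,Q_m\to P$ in total variation, with $\sqrt m\,(\mathbb E_{P_m}\varphi-\mathbb E_{Q_m}\varphi)\to\theta\ne0$. With $n=\lceil\tau m\rceil$ observations from each, Lindeberg's theorem gives
$$\sqrt n\,\mathbf S_n\longrightarrow\mathcal N(\sqrt\tau\,\theta,\Sigma),\qquad\Sigma:=2\,\mathrm{Cov}_P(\varphi).$$
We assume that $\Sigma$ is invertible and write $\sigma_j^2:=\Sigma_{jj}$. By Slutsky's lemma, the whitened statistics correspond to $\Sigma=I$. Features learned on a separate training set are treated as fixed.

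Each test rejects above the $(1-\alpha)$-quantile of its limiting null distribution. Let $\tau_p(\theta)$ be the smallest $\tau$ at which the limiting power of the $\ell_p$ test reaches $1-\beta$. Define $\tau_u(\theta)$ in the same way for the statistic $n\sum_ju_j\mathbf S_{n,j}^2$. The ratio $\tau_u(\theta)/\tau_p(\theta)$ is the Pitman efficiency, that is, the ratio of the required sample sizes.

In Sections 2 and 3 we assume $0<\alpha\le1/4$ and $\alpha\le\beta\le1/2$. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

### 2.2 Reweighting the test locations

For $1\le p\le2$, consider the concave program over symmetric matrices $H$ with $\Sigma+H\succ0$:
$$\Delta:=\max\left\{\sum_{j=1}^J\Bigl[\bigl(\sigma_j^2+\tfrac\pi4H_{jj}\bigr)^{p/2}-\sigma_j^p\Bigr]\;:\;\mathrm{KL}\bigl(\mathcal N(0,\Sigma+H)\,\|\,\mathcal N(0,\Sigma)\bigr)\le\log\frac1\alpha\right\}.\tag{1}$$
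It has a unique maximizer $H^*$, which is continuous in $\Sigma$ (supp. mat. A.3). We define
$$u_j:=\bigl(\sigma_j^2+\tfrac\pi4H^*_{jj}\bigr)^{p/2-1}.\tag{2}$$
These weights do not depend on the alternative. The following is our main result (see proof in supp. mat. C.1 and C.2).

**Theorem 2.1.** *For every $J$, every $\Sigma$ and every $p\in[1,2]$, the weights (2) satisfy*
$$\tau_u(\theta)\le C\,\tau_p(\theta)\qquad\text{for all }\theta\ne0.$$
*Moreover, for $p=1$ and every $\epsilon>0$, the constant can be taken to be $2+\epsilon$ whenever $\alpha\le\alpha_0(\beta,\epsilon)$. The bound $\alpha_0$ does not depend on $J$ or $\Sigma$.*

A change of norm can thus be replaced by a change of measure on the locations. The statement is modeled on the change-of-density theorems of Banach space theory [14], although the proof does not use them.

**Statistical test of level $\alpha$:** Estimate $\Sigma$ from the pooled sample and compute the weights (2). Reject when $n\sum_ju_j\mathbf S_{n,j}^2$ exceeds the $(1-\alpha)$-quantile of the corresponding weighted chi-squared law. By continuity, estimating $\Sigma$ does not change the limiting power.

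When $\Sigma=I$, uniqueness and permutation symmetry make all the weights equal. This gives a direct comparison of the tests used in practice.

**Corollary 2.1.** *At the same features, and against every local alternative, the ME test needs at most $C$ times the sample size of the L1-ME test. The factor is at most $2+o(1)$ as $\alpha\to0$ with $\beta$ fixed. The same holds for SCF and L1-SCF.*

A factor larger than one is necessary, and so is the restriction on $p$ (see supp. mat. C.4).

**Proposition 2.1.** *Let $\Sigma=I$ and fix $\beta$.*

1. *For $p=1$, there is a sequence with $J\to\infty$ and $\alpha\to0$ along which $\liminf\,\sup_\theta\tau_u(\theta)/\tau_1(\theta)>1.11$.*
2. *Fix $\alpha$ and $p\in(2,\infty)$. For every nonzero positive semidefinite $W$, there is an alternative against which the test based on $n\,\mathbf S_n^TW\mathbf S_n$ needs at least $c_{p,\alpha,\beta}\,J^{1/2-1/p}$ times the sample size of the $\ell_p$ test.*

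## 3 The sample size that an $\ell_p$ test needs

The value of (1) measures the null fluctuations of the $\ell_p$ statistic from both sides (see proof in supp. mat. B).

**Proposition 3.1.** *Let $1\le p\le2$ and $S\sim\mathcal N(0,\Sigma)$, and let $\delta$ be the $(1-\alpha)$-quantile of $\|S\|_p^p$. Then*
$$c\Delta\le\mathbb E\bigl(\delta-\|S\|_p^p\bigr)_+\le\mathbb E\bigl[\|S\|_p^p\bigm|\|S\|_p^p>\delta\bigr]-\mathbb E\|S\|_p^p\le C\Delta.$$

For $p=2$, this is a form of the classical two-sided tail estimate for Gaussian quadratic forms. For other $p$, [16] gives concentration bounds for independent coordinates and for subspaces of $L^p$ in a special position. Proposition 3.1 holds for each individual covariance. It leads to the following formula (see supp. mat. C.1).

**Theorem 3.1.** *Let $1\le p\le2$, and let $\tau^*$ be the solution of*
$$\sum_{j=1}^J\min\Bigl(\tau\,\theta_j^2\,\sigma_j^{p-2},\ \tau^{p/2}|\theta_j|^p\Bigr)=\Delta.\tag{3}$$
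*Then $\tau_p(\theta)\asymp\tau^*$. Furthermore,*
$$cV_p\le\Delta\le CV_p\log\frac1\alpha,\qquad\text{where }V_p^2:=\sum_{j,l}(\sigma_j\sigma_l)^{p-2}\,\Sigma_{jl}^2.$$

The $\ell_1$ norm therefore has two effects. It divides each squared difference by the standard deviation of its feature, and it counts large differences only linearly. An $\ell_2$ test can reproduce the first effect, and the second is a loss (see supp. mat. C.3).

**Corollary 3.1.** *Fix $\alpha$. Up to constants depending only on $\alpha$:*

1. *The statistic $n\sum_j\mathbf S_{n,j}^2/\sigma_j$ needs no more samples than the $\ell_1$ test, for every $\theta$.*
2. *The unweighted $\ell_2$ test needs at most $\max_j\sigma_j/\min_j\sigma_j$ times as many samples as the $\ell_1$ test.*
3. *For $\Sigma=I$, there are vectors $\theta$ with no zero coordinate for which the $\ell_1$ test needs $\sqrt J$ times as many samples as the $\ell_2$ test.*

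In particular, the fact that all coordinates are nonzero does not by itself favor $\ell_1$.

## 4 At a fixed sample size, $\ell_1$ tests can match any permutation test

We now fix $n$ and calibrate by permutations. A *permutation test of level $\alpha$* is a Borel rejection region $\mathcal R\subset(\mathbb R^d)^{2n}$ with two properties:

- It is unchanged by reordering either sample and by exchanging the two samples.
- For each pooled sample, at most a fraction $\alpha$ of its permutations lie in $\mathcal R$.

The $\ell_p$ permutation test rejects when at most a fraction $\alpha$ of the permutations give a value of $\|\mathbf S_n\|_p$ at least as large as the observed one. With features $k(\cdot,T_j)$, these tests are as rich as all permutation tests (see proof in supp. mat. D.1).

**Theorem 4.1.** *There is a bounded, analytic, characteristic, translation-invariant, positive definite kernel $k$ on $\mathbb R^d$ with the following property. Let $p\in[1,\infty)$ not be an even integer. Take any $n$, any permutation test $\mathcal R$ of level $\alpha$, any $\epsilon>0$ and any integrable $\varrho\ge0$. Then there are locations $T_1,\dots,T_J$ such that*
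$$\mathbb P\bigl(\mathcal R\text{ rejects and the }\ell_p\text{ permutation test of level }\alpha\text{ does not}\bigr)\le\epsilon$$
*for all $P,Q$ with densities bounded by $\varrho$.*

The exceptional role of even integers is familiar from the isometric theory of $L^p$ spaces [15, 19]. Here it produces an exponential gap.

Let $R$ be a distribution with a density, under which measurable functions $s_1,\dots,s_m$ are independent uniform signs. Examples are the coordinate signs under $\mathcal N(0,I_m)$, and the binary digits of one coordinate under the uniform law on $[0,1]^d$. Let $P_l$ and $Q_l$ be $R$ conditioned on $s_l=1$ and on $s_l=-1$ (see supp. mat. D.2).

**Proposition 4.1.**

1. *If $p$ is not an even integer and $n\ge\log_2(2m/\alpha)$, then for every $\epsilon>0$ some $\ell_p$ permutation test has power at least $1-\epsilon$ against all the pairs $(P_l,Q_l)$.*
2. *If $p$ is an even integer, every $\ell_p$ permutation test has power at most $\alpha+C\sqrt{(2n)^{p+1}/m}$ against one of these pairs. This remains true if the kernel, the locations and a normalizing matrix are arbitrary measurable functions of the unordered pooled sample. For $p=2$ it also covers every MMD permutation test whose kernel is chosen in this way.*

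The $\ell_1$ test thus needs $O(\log m)$ observations where these $\ell_2$ tests need at least order $m^{1/3}$. In particular, Theorem 4.1 fails for even $p$, and Theorem 2.1 has no unrestricted finite-sample version.

**Discussion:** Theorem 4.1 is an existence result. Its kernel is built for the purpose, and its locations depend on $n$ and can be extremely numerous. Theorem 2.1 describes the usual regime, in which $n$ is large compared with $J$. We have not optimized its constant at conventional levels, and as $\alpha\to0$ we only place the best constant for our weights between $1.11$ and $2$. The theorem does not contradict the experiments of [20], in which constant factors matter and the competing tests learn different locations.

## 5 Conclusion

In the large-sample limit, the $\ell_1$ geometry saves at most an absolute constant factor over a reweighting of the Euclidean geometry (Theorem 2.1). Any larger gain over the unweighted statistic comes from an implicit rescaling of the features (Theorem 3.1). At a fixed sample size, the $\ell_1$ geometry is far more expressive: it can match every permutation test, which no even exponent can do (Theorem 4.1 and Proposition 4.1).

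---

# Supplementary materials

## A The limiting Gaussian problem

### A.1 Notation and tools

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^J$ and let $Z\sim\gamma$. Let $\xi\sim\mathcal N(0,1)$, with distribution function $\Phi$. Put $L:=\log(1/\alpha)>1$ and $z:=\Phi^{-1}(1-\alpha)>0.67$. Unless stated otherwise, $1\le p\le2$.

Set $w_j:=\sigma_j^p$ and $a_j:=\Sigma^{1/2}e_j/\sigma_j$. The $a_j$ are unit vectors that span $\mathbb R^J$. With $h:=\sqrt\tau\,\Sigma^{-1/2}\theta$, the $p$-th power of the $\ell_p$ statistic converges in law to $F(Z+h)$, where
$$F(x):=\sum_jw_j|\langle a_j,x\rangle|^p.$$
Let $\delta$ satisfy $\mathbb P(F(Z)>\delta)=\alpha$. Define the power, the mean shift and the null margin by
$$\Pi(h):=\mathbb P(F(Z+h)>\delta),\qquad D(h):=\mathbb EF(Z+h)-\mathbb EF(Z),\qquad s:=\mathbb E(\delta-F(Z))_+.$$
We have $D(h)=\sum_jw_j\psi(\langle a_j,h\rangle)$, where $\psi(\mu):=\mathbb E|\xi+\mu|^p-\mathbb E|\xi|^p$.

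For symmetric $B\succ-I$, put
$$g(v):=\bigl(1+\tfrac\pi4v\bigr)^{p/2}-1,\qquad\Psi(B):=\sum_jw_j\,g(\langle Ba_j,a_j\rangle),\qquad\kappa(B):=\tfrac12\bigl(\operatorname{tr}B-\log\det(I+B)\bigr).$$
Here $\kappa(B)=\mathrm{KL}(\mathcal N(0,I+B)\|\gamma)$ is strictly convex, and $\kappa(0)=0$. The substitution $B=\Sigma^{-1/2}H\Sigma^{-1/2}$ turns (1) into
$$\Delta=\max\{\Psi(B):\kappa(B)\le L\}.$$

We use three elementary estimates:
$$\psi(\mu)\asymp g(\mu^2)\asymp\min(\mu^2,|\mu|^p),\tag{4}$$
$$\sqrt r\,g(v)\le g(rv)\le r\,g(v)\qquad(v\ge0,\ r\ge1),\tag{5}$$
$$\frac{b^2}{2(1+b)}\le b-\log(1+b)\le\min\Bigl(\frac{b^2}2,\frac{b^2}{1+b}\Bigr)\qquad(b\ge0).\tag{6}$$
For (4), the function $\psi$ is even and vanishes at $0$, and $\psi''$ is positive and jointly continuous in $(\mu,p)$. This handles $|\mu|\le2$. For larger $|\mu|$, use $|\mu|^p-1\le\psi(\mu)\le(1+\mu^2)^{p/2}$. For (5), $g$ is concave, $\mu\mapsto g(\mu^2)$ is convex, and $g(0)=0$. For (6), write $b-\log(1+b)=\int_0^b\frac x{1+x}\,dx$.

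We also use three classical facts about a symmetric convex set $K$.

- **Anderson [1]:** $\gamma(K-rh)$ is nonincreasing in $r\ge0$.
- **Khatri–Šidák [12]:** $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ for every slab $K'=\{|\langle a,x\rangle|\le r\}$.
- **Ehrhard [6]:** $h\mapsto\Phi^{-1}(\gamma(K-h))$ is concave.

Applied to $K=\{F\le\delta\}$, the last fact gives
$$\Phi^{-1}(\Pi(rh))\ge r\,\Phi^{-1}(\Pi(h))+(r-1)z\qquad(r\ge1).\tag{7}$$

### A.2 The power is governed by the mean shift

**Lemma 1.** *For every $h$,*
$$\text{(a)}\quad(1-2\Pi(h))\,D(h)\le s,\qquad\qquad\text{(b)}\quad D(h)\ge\bigl(1-2\sqrt{1-\Pi(h)}\bigr)\,s.$$

**Proof.** Consider the second difference
$$\Omega(x):=\tfrac12\bigl(F(x+h)+F(x-h)\bigr)-F(x)=\sum_jw_j\,\omega_{\langle a_j,h\rangle}(\langle a_j,x\rangle),$$
where $\omega_\mu(y):=\frac12(|y+\mu|^p+|y-\mu|^p)-|y|^p$. It is nonnegative, and $\mathbb E\,\Omega(Z)=D(h)$.

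Each $\omega_\mu$ is even and nonincreasing in $|y|$. For $p=1$ it equals $(|\mu|-|y|)_+$. For $1<p\le2$, take $\mu\ge0$. When $y\ge\mu$, its derivative is nonpositive by concavity of $y^{p-1}$. When $0<y<\mu$, it is nonpositive because
$$(\mu+y)^{p-1}-(\mu-y)^{p-1}\le(2y)^{p-1}\le2y^{p-1}.$$

(a) The set $K_h:=\{x:F(x+h)\le\delta,\ F(x-h)\le\delta\}$ is symmetric and convex, and $\gamma(K_h)\ge1-2\Pi(h)$. By the monotonicity just shown, $\Omega$ is a positive mixture of indicators of symmetric slabs. The Khatri–Šidák inequality therefore gives
$$\gamma(K_h)\,D(h)\le\mathbb E[\Omega(Z)\mathbf 1_{K_h}(Z)].$$
On $K_h$ we have $\Omega\le\delta-F$, so the right side is at most $s$.

(b) Put $U_h:=(\delta-F(Z+h))_+$ and $K:=\{F\le\delta\}$. Using the symmetry $Z\mapsto-Z$,
$$\mathbb EU_h\ge\mathbb E\bigl[(\delta-F(Z+h))\mathbf 1_K(Z)\bigr]=\mathbb E\bigl[(\delta-F(Z)-\Omega(Z))\mathbf 1_K(Z)\bigr]\ge s-D(h).$$
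The Cauchy–Schwarz and Anderson inequalities give
$$(\mathbb EU_h)^2\le(1-\Pi(h))\,\mathbb EU_h^2\le(1-\Pi(h))\,\mathbb EU_0^2.$$
The function $f(y):=\mathbb P(U_0>y)=\gamma(F<\delta-y)$ is log-concave on $[0,\infty)$, because $\gamma$ is log-concave and $F$ is convex. Hence $f(0)f(y+y')\le f(y)f(y')$. Integrating over $y,y'\ge0$ gives $(1-\alpha)\mathbb EU_0^2/2\le s^2$, so $\mathbb EU_0^2\le4s^2$. Combining the three bounds proves (b). ∎

### A.3 The weighted test

**Lemma 2.** *The program (1) has a unique maximizer, which is positive definite and continuous in $\Sigma$. If $\Psi(hh^T)\ge\Delta$ and $r\ge1$, then the type-II error of the weighted test at the shift $\sqrt r\,h$ is at most $\alpha^{(r-1)^2/(2+4r)}$.*

**Proof.** The set $\{\kappa\le L\}$ is compact and strictly convex, and it contains $0$ in its interior. The function $\Psi$ is concave, with gradient
$$\nabla\Psi(B)=\sum_jw_j\,g'(\langle Ba_j,a_j\rangle)\,a_ja_j^T\succ0.$$
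Every maximizer therefore lies on the boundary, and strict convexity makes it unique. The feasible set does not depend on $\Sigma$ and the objective is jointly continuous, so the maximizer is continuous in $\Sigma$.

Call the maximizer $B_*$ and its eigenvalues $b_i$. The Lagrange condition reads
$$\nabla\Psi(B_*)=\lambda M,\qquad M:=I-(I+B_*)^{-1},\qquad\lambda>0.$$
Thus $0\prec M\prec I$ and $B_*\succ0$. The formula for the gradient shows that $\langle Mx,x\rangle$ is a positive multiple of $\sum_ju_j(\Sigma^{1/2}x)_j^2$. So the weighted test is the test based on $\langle Mx,x\rangle$.

Put
$$q:=\operatorname{tr}(MB_*)=\operatorname{tr}B_*-\operatorname{tr}M=\sum_i\frac{b_i^2}{1+b_i}.$$
Then $\|M\|_{HS}^2\le q$, and $q\ge2\kappa(B_*)=2L$ by (6). Under the null,
$$\mathbb P(\langle MZ,Z\rangle\ge\operatorname{tr}B_*)\le e^{-\operatorname{tr}B_*/2}\det(I-M)^{-1/2}=e^{-\kappa(B_*)}=\alpha.$$
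The threshold of the test is therefore at most $\operatorname{tr}B_*=\operatorname{tr}M+q$.

By concavity,
$$0\le\Psi(hh^T)-\Psi(B_*)\le\lambda\bigl(\langle Mh,h\rangle-q\bigr),$$
so $\rho:=r\langle Mh,h\rangle\ge rq$. The variable $T:=\langle M(Z+\sqrt rh),Z+\sqrt rh\rangle$ has mean $\operatorname{tr}M+\rho$. For $y\ge0$,
$$\log\mathbb Ee^{-y(\xi+\mu)^2}=-\tfrac12\log(1+2y)-\frac{y\mu^2}{1+2y}\le-y(1+\mu^2)+y^2(1+2\mu^2).$$
Summing over an eigenbasis of $M$ gives $\log\mathbb Ee^{-y(T-\mathbb ET)}\le y^2(q+2\rho)$. By Chernoff's bound,
$$\mathbb P(T\le\operatorname{tr}M+q)\le\exp\Bigl(-\frac{(\rho-q)^2}{4(q+2\rho)}\Bigr)\le\exp\Bigl(-\frac{L(r-1)^2}{2+4r}\Bigr).\qquad∎$$

From now on, $v_j:=\langle B_*a_j,a_j\rangle>0$.

## B Proof of Proposition 3.1

Let $\nu$ be $\gamma$ conditioned on $\{F>\delta\}$. The middle inequality follows from
$$s=\delta-\mathbb EF(Z)+\alpha(\mathbb E_\nu F-\delta)\le\mathbb E_\nu F-\mathbb EF(Z).$$

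### B.1 The lower bound

Write $\mathrm{kl}$ for the binary relative entropy. The ratio $\mathrm{kl}(1/3,\alpha)/\log(1/\alpha)$ is positive and continuous on $(0,1/4]$, and it tends to $1/3$ at $0$. It is therefore bounded below by an absolute constant $c_0\in(0,1)$.

Let $G\sim\mathcal N(0,c_0B_*)$ be independent of $Z$. By data processing and the convexity of $\kappa$,
$$\mathrm{kl}(\mathbb E\Pi(G),\alpha)\le\kappa(c_0B_*)\le c_0L\le\mathrm{kl}(1/3,\alpha).$$
Thus $\mathbb E\Pi(G)\le1/3$, and the event $\mathcal E:=\{\Pi(G)\le2/5\}$ has probability at least $1/6$. On $\mathcal E$, Lemma 1(a) gives $D(G)\le5s$.

For each $j$, we have $\mathbb P\bigl(|\langle a_j,G\rangle|<\sqrt{c_0v_j}/10\bigr)<1/12$. Since $\psi(\mu)$ increases with $|\mu|$, (4) and (5) give
$$5s\ge\mathbb E[D(G)\mathbf 1_{\mathcal E}]\ge\frac1{12}\sum_jw_j\,\psi\bigl(\sqrt{c_0v_j}/10\bigr)\ge c\,\Psi(B_*)=c\Delta.$$

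### B.2 The upper bound

We use the martingale embedding given by the Föllmer process.

**Theorem ([7]).** *Let $\nu'$ be a centered law on $\mathbb R^J$ with a smooth density and bounded support. There are a Brownian motion $W$ and adapted positive semidefinite matrices $\Gamma_t$ such that $X_t:=\int_0^t\Gamma_r\,dW_r$ satisfies $X_1\sim\nu'$ and*
$$\int_0^1\frac{\mathbb E\|\Gamma_t-I\|_{HS}^2}{1-t}\,dt=2\,\mathrm{KL}(\nu'\|\gamma).$$

Take $\nu'\propto\chi\,\gamma$, where $\chi\ge0$ is smooth, even and compactly supported, and let $\chi$ increase to $\mathbf 1_{\{F>\delta\}}$. Then $\mathbb E_{\nu'}F\to\mathbb E_\nu F$, and eventually $\mathrm{KL}(\nu'\|\gamma)\le2L$. It suffices to bound $\mathbb E_{\nu'}F-\mathbb EF(Z)$ for such $\nu'$.

Let $N_t$ be the positive part of $\Gamma_t-I$, so that $\Gamma_t^2-I\preceq2N_t+N_t^2$. Define
$$B_1:=2\int_0^1\frac{\mathbb EN_t}{\sqrt{1-t}}\,dt,\qquad B_2:=\int_0^1\frac{\mathbb EN_t^2}{\sqrt{1-t}}\,dt.$$
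The entropy identity gives $\operatorname{tr}B_2\le4L$ and, by Cauchy–Schwarz, $\|B_1\|_{HS}\le4\sqrt L$. By (6), $\kappa(B_1)\le4L$ and $\kappa(B_2)\le2L$. Convexity gives $\kappa((B_1+B_2)/8)\le L$. Hence, by (5),
$$\Psi(B_1+B_2)\le8\Delta.\tag{8}$$

Fix a unit vector $a$ and put $v:=\langle(B_1+B_2)a,a\rangle$. The function $f_t(y):=\mathbb E|y+\sqrt{1-t}\,\xi|^p$ satisfies $\partial_tf_t=-f_t''/2$. The function $\psi''$ is a Gaussian smoothing of a symmetric unimodal measure, so it is largest at $0$, where it equals $p\,\mathbb E|\xi|^p\le2$. By scaling,
$$0\le f_t''\le2(1-t)^{p/2-1}\le2(1-t)^{-1/2}.$$
Apply Itô's formula to the bounded martingale $\langle a,X_t\rangle$ on $[0,t]$, and let $t\uparrow1$. This gives
$$\mathbb E|\langle a,X_1\rangle|^p-\mathbb E|\xi|^p=\frac12\int_0^1\mathbb E\bigl[f_t''(\langle a,X_t\rangle)\,(|\Gamma_ta|^2-1)\bigr]dt\le v.$$
By Itô's isometry, $\mathbb E\langle a,X_1\rangle^2\le1+v$, so the left side is also at most $(1+v)^{p/2}$. It is therefore at most $Cg(v)$, by (4). Taking $a=a_j$, summing with weights $w_j$ and using (8) gives $\mathbb E_{\nu'}F-\mathbb EF(Z)\le C\Delta$. ∎

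## C Proofs of the large-sample results

### C.1 Theorem 3.1 and the first part of Theorem 2.1

By Proposition 3.1, $s\asymp\Delta$. By (4), $D(h)\asymp\Psi(hh^T)$.

Suppose that $\Pi(h)\ge1/2$. Then (7) gives $\Pi(4h)\ge\Phi(3z)>15/16$, and Lemma 1(b) gives $D(4h)\ge s/2$. With (5), we obtain
$$\Pi(h)\ge\tfrac12\quad\Longrightarrow\quad\Psi(hh^T)\ge c\Delta.\tag{9}$$
By (5) again, $\Psi(C_1hh^T)\ge\Delta$ for an absolute constant $C_1$. Lemma 2 with $r=7$ shows that the weighted test has type-II error at most $\alpha\le\beta$ at $\sqrt{7C_1}\,h$. Hence $\tau_u\le7C_1\tau_p$, which is the first part of Theorem 2.1.

Conversely, suppose that $\Psi(hh^T)\ge C\Delta$ with $C$ large. Then $D(h)>5s$, and Lemma 1(a) gives $\Pi(h)>2/5$. Since $\Phi^{-1}(2/5)>-0.26$, (7) gives $\Phi^{-1}(\Pi(4h))\ge3z-1.04\ge z$. Thus
$$\Psi(hh^T)\ge C\Delta\quad\Longrightarrow\quad\Pi(4h)\ge1-\alpha\ge1-\beta.\tag{10}$$
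For $h=\sqrt\tau\,\Sigma^{-1/2}\theta$, the left side of (3) is $\asymp\Psi(hh^T)$. It grows by a factor of at least $\sqrt r$ when $\tau$ is multiplied by $r\ge1$. So (9) and (10) give $\tau_p\asymp\tau^*$.

It remains to compare $\Delta$ with $V_p$. The matrix $A:=\sum_jw_ja_ja_j^T$ has $\|A\|_{HS}=V_p$. For $B=A/V_p$ we have $\kappa(B)\le1/4$ and $\langle Ba_j,a_j\rangle\le1$. Therefore
$$\Delta\ge\Psi(B)\ge c\operatorname{tr}(AB)=cV_p.$$
In the other direction, (6) gives $\sum_ib_i^2/(1+b_i)\le4L$. Hence $\max_ib_i\le4L+1$ and $\|B_*\|_{HS}\le CL$. Since $g(v)\le v$ for $v\ge0$, we get $\Delta\le\operatorname{tr}(AB_*)\le CLV_p$. ∎

### C.2 The constant $2$

Here $p=1$, and we write $m_1:=\mathbb E|\xi|=\sqrt{2/\pi}$.

**Lemma 3.** *(a) We have $\psi(\mu)\le m_1\,g(2\mu^2)$.*

*(b) If $\sigma>0$ and the $\varepsilon_i$ are independent uniform signs, independent of $\xi$, then*
$$\mathbb E\Bigl|\sigma\xi+\sum_ic_i\varepsilon_i\Bigr|\ge\Bigl(\frac2\pi\sigma^2+\frac12\sum_ic_i^2\Bigr)^{1/2}.$$

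**Proof.** (a) With $e(\mu):=\mathbb E|\xi+\mu|$, the claim is $e(\mu)^2\le2/\pi+\mu^2$. Since $e''\le m_1$, we have $e(\mu)\le m_1(1+\mu^2/2)$. This gives the claim for $|\mu|\le3/2$, because $\frac2\pi(1+\frac9{16})<1$. For $\mu\ge3/2$, we have $e(\mu)-\mu=2\mathbb E(\xi-\mu)_+\le2\Phi'(\mu)/\mu^2$. Therefore
$$e(\mu)^2-\mu^2\le\frac{4\Phi'(\mu)}\mu+\frac{4\Phi'(\mu)^2}{\mu^4}<0.4<\frac2\pi.$$

(b) We follow Haagerup's argument, and use his inequality [10]
$$\frac2\pi\int_0^\infty\bigl(1-|\cos(y/\sqrt r)|^r\bigr)\frac{dy}{y^2}\ge\frac1{\sqrt2}\qquad(r\ge2).$$
Call the sum $U$ and the claimed bound $\rho$, and discard the zero coefficients. The numbers $\lambda_0:=2\sigma^2/(\pi\rho^2)$ and $\lambda_i:=c_i^2/(2\rho^2)$ sum to one.

If $\lambda_i>1/2$ for some $i\ge1$, then $\mathbb E|U|\ge|c_i|>\rho$. Otherwise, the arithmetic–geometric mean inequality gives
$$\mathbb E\cos(yU)\le\lambda_0e^{-\sigma^2y^2/(2\lambda_0)}+\sum_{i\ge1}\lambda_i|\cos(c_iy)|^{1/\lambda_i}.$$
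Insert this in $\mathbb E|U|=\frac2\pi\int_0^\infty(1-\mathbb E\cos yU)\,y^{-2}dy$. We obtain
$$\mathbb E|U|\ge m_1\sigma\sqrt{\lambda_0}+\sum_{i\ge1}|c_i|\sqrt{\lambda_i/2}=\rho.\qquad∎$$

**Proof of the second part of Theorem 2.1.** Fix $\eta\in(0,1/2)$. All $o(1)$ and $O(\cdot)$ terms refer to $\alpha\to0$ and are uniform in $J$ and $\Sigma$.

*Step 1: a random shift that the $\ell_1$ test misses.* Let $f_i$ be orthonormal eigenvectors of $B_*$, and set
$$G:=\sum_i\sqrt{(1-\eta)b_i}\;\zeta_if_i.$$
The $\zeta_i$ are independent. They are standard Gaussian when $b_i\le\sqrt L$ and uniform signs otherwise.

Given the signs, $Z+G\sim\mathcal N(\mu,I+B')$. Here $B'$ is the part of $(1-\eta)B_*$ on the small eigenvalues, the vector $\mu$ is orthogonal to its range, and $|\mu|^2=(1-\eta)\sum_{b_i>\sqrt L}b_i$. Under this law, the log-likelihood ratio with respect to $\gamma$ has mean
$$\kappa(B')+|\mu|^2/2\le(1-\eta)(1+o(1))L,$$
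because $b\le(1+o(1))(b-\log(1+b))$ for $b>\sqrt L$. Its variance is $\frac12\|B'\|_{HS}^2+|\mu|^2$, which is $O(L^{3/2})$ by (6). By Chebyshev's inequality, it exceeds $(1-\eta/2)L$ with probability $o(1)$. Therefore
$$\mathbb E\Pi(G)\le o(1)+\alpha e^{(1-\eta/2)L}=o(1).$$

*Step 2: a sharper lower bound on $s$.* Apply Lemma 3(b) to each $\xi+\langle a_j,G\rangle$. Since $2/\pi\ge1/2$,
$$\mathbb ED(G)\ge\sum_jw_j\Bigl[\bigl(\tfrac2\pi+\tfrac12(1-\eta)v_j\bigr)^{1/2}-m_1\Bigr]=m_1\Psi((1-\eta)B_*)\ge(1-\eta)m_1\Delta.$$
By (4) and (5), $\psi(y)\le C(1+y^2/v_j)\,g(v_j)$. Also $\mathbb E\langle a_j,G\rangle^4\le3v_j^2$. Minkowski's inequality then gives $\|D(G)\|_{L^2}\le C\Delta$. Averaging Lemma 1(a) over $G$,
$$s\ge\mathbb ED(G)-2\|D(G)\|_{L^2}\sqrt{\mathbb E\Pi(G)}\ge(1-\eta-o(1))\,m_1\Delta.$$

*Step 3: conclusion.* Suppose that $\Pi(h)\ge1/2$. By (7), $\Pi((1+\eta)h)\ge\Phi(\eta z)=1-o(1)$. For small $\alpha$, Lemmas 3(a) and 1(b) give
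$$m_1\Psi\bigl(2(1+\eta)^2hh^T\bigr)\ge D((1+\eta)h)\ge(1-o(1))\,s\ge(1-2\eta)\,m_1\Delta.$$
By (5), the vector $h':=\sqrt2\,(1+\eta)(1-2\eta)^{-1}h$ satisfies $\Psi(h'h'^T)\ge\Delta$. Lemma 2 with $r=1+\eta$ bounds the type-II error at $\sqrt{1+\eta}\,h'$ by $\alpha^{\eta^2/(6+4\eta)}$, which is at most $\beta$ for small $\alpha$. Hence
$$\tau_u\le\frac{2(1+\eta)^3}{(1-2\eta)^2}\,\tau_1.$$
Choosing $\eta$ small completes the proof. ∎

### C.3 Proof of Corollary 3.1

Theorem 3.1 gives $\tau_1\ge cV_1/\sum_j(\theta_j^2/\sigma_j)$. Apply the same theorem with $p=2$ to the features $\varphi_j/\sqrt{\sigma_j}$. It bounds the sample size of their $\ell_2$ test by $CLV_1/\sum_j(\theta_j^2/\sigma_j)$. This proves the first claim.

The second claim follows from the same lower bound on $\tau_1$, together with
$$\tau_2\le\frac{CL\|\Sigma\|_{HS}}{|\theta|^2},\qquad V_1\ge\frac{\|\Sigma\|_{HS}}{\max_j\sigma_j},\qquad\sum_j\frac{\theta_j^2}{\sigma_j}\le\frac{|\theta|^2}{\min_j\sigma_j}.$$

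For the third claim, take $\theta=(1,1/J,\dots,1/J)$. Here $V_1=V_2=\sqrt J$, so (3) gives $\tau_1$ of order $J$ and $\tau_2$ of order $\sqrt J$. ∎

### C.4 Proof of Proposition 2.1

(1) Take $\theta=(1,\dots,1)$ and $L=J(9-\log10)/2$. By Cramér's theorem, the $(1-\alpha)$-quantile of $\chi^2_J$ is $(10+o(1))J$. Under the alternative, the squared $\ell_2$ statistic is $(1+\tau)J+O_{\mathbb P}(\sqrt J)$. So $\tau_u\to9$.

A union bound over sign vectors gives $\mathbb P(\|Z\|_1>y)\le2^Je^{-y^2/(2J)}$, and hence $\delta\le J\sqrt{9-\log2.5}$. On the other hand, $\|Z+\sqrt\tau\theta\|_1\ge\sqrt\tau J+\sum_jZ_j$. Therefore $\limsup\tau_1\le9-\log2.5$, and $9/(9-\log2.5)>1.11$.

(2) Some $j$ satisfies $W_{jj}\le\|W\|_{HS}/\sqrt J$. Take $\theta=e_j$. Apply Theorem 3.1 with $p=2$ to the coordinates of $W^{1/2}\mathbf S_n$ in an eigenbasis of the range of $W$. It shows that the quadratic test needs $\tau\ge c\|W\|_{HS}/W_{jj}\ge c\sqrt J$. If $W_{jj}=0$, its power stays equal to $\alpha$.

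By Chebyshev's inequality, both the threshold for $\|Z\|_p^p$ and, with probability $1-\beta/2$, the sum $\sum_{l\ne j}|Z_l|^p$ lie within $C_{p,\alpha,\beta}\sqrt J$ of $J\,\mathbb E|\xi|^p$. The $\ell_p$ test therefore has power $1-\beta$ once $\tau^{p/2}\ge C'_{p,\alpha,\beta}\sqrt J$. Thus $\tau_p(e_j)=O(J^{1/p})$. ∎

## D Proofs of the finite-sample results

### D.1 Proof of Theorem 4.1

**Lemma 4.** *There is a bounded, analytic, characteristic, translation-invariant, positive definite kernel $k$ such that the positive multiples of the functions $k(\cdot,T)$ are dense in $C(\mathbb R^d)$ for locally uniform convergence.*

**Proof.** We use the translation argument behind Birkhoff's universal entire function. Real Schwartz functions with compactly supported Fourier transform are dense in $C(\mathbb R^d)$. Choose a sequence $(g_i)_{i\ge1}$ of them such that every tail of the sequence is dense.

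Let $k_0(x):=e^{-|x|^2/2}$, and choose $\eta_i>0$ with $2\eta_i|\hat g_i|\le2^{-i-1}\hat k_0$. For points $t_i$ to be fixed below, set
$$k_i(x):=\eta_i\bigl[g_i(t_i+x)+g_i(t_i-x)\bigr],\qquad k(x,y):=\sum_{i\ge0}k_i(x-y).$$
Each $k_i$ is real and even, and the Fourier transform of the sum lies between $\frac12\hat k_0$ and $\frac32\hat k_0$. Hence $k$ is bounded, analytic, positive definite and characteristic.

Since the functions involved vanish at infinity, we can choose the $t_i$ inductively so large that
$$\Bigl|\sum_{l<i}k_l(x-t_i)\Bigr|+\eta_i|g_i(2t_i-x)|\le\frac{\eta_i}i\quad\text{for }|x|\le i,$$
$$|k_i(x-t_l)|\le2^{-i}\frac{\eta_l}l\quad\text{for }1\le l<i,\ |x|\le l.$$
Then $|k(x,t_i)/\eta_i-g_i(x)|\le2/i$ for $|x|\le i$, which proves density. ∎

**Lemma 5.** *Let $p\ge1$ not be an even integer, and let $K\ge2n$. Let $\mathcal C\subset\{0,\pm1\}^K$ consist of the vectors with $n$ entries $+1$ and $n$ entries $-1$. For every even function $b:\mathcal C\to\{0,1\}$, there are $v_1,\dots,v_r\in\mathbb R^K$ such that*
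$$\sum_l|\langle c,v_l\rangle|^p>\sum_l|\langle c',v_l\rangle|^p\qquad\text{whenever }b(c)=1\text{ and }b(c')=0.$$

**Proof.** The functions $f_c(v):=|\langle c,v\rangle|^p$, one for each pair $\pm c$, are linearly independent on $(-1,1)^K$. Indeed, near a point of $c^\perp$ that lies on none of the other hyperplanes, $f_c$ is not smooth and all the other functions are.

Their Gram matrix is therefore invertible. So some bounded linear combination $\chi$ of them satisfies $\int f_c\,\chi=b(c)$ for all $c$. By the symmetry of the cube, $\int f_c$ does not depend on $c$.

For small $\eta>0$, let $v$ have density proportional to $1+\eta\chi$ on the cube. Then $\mathbb Ef_c(v)$ is a strictly increasing affine function of $b(c)$. By the law of large numbers, sufficiently many independent copies of $v$ have the required property with positive probability. ∎

**Proof of the theorem.** The measure $\Lambda:=(\varrho\,dx)^{\otimes2n}$ is finite, absolutely continuous and invariant under permutations. It dominates the law of $(X,Y)$ for all the pairs $P,Q$ under consideration.

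Partition a large box of $\mathbb R^d$ into fine dyadic cubes $C_1,\dots,C_K$. Approximate $\mathcal R$ in $\Lambda$-measure by a union $\mathcal R_0$ of products of these cubes. Let $C_i'$ be a slightly smaller closed cube inside $C_i$. Call a pooled sample *good* if:

- its $2n$ points lie in distinct cubes $C_i'$, and
- each of its permutations lies in $\mathcal R$ exactly when it lies in $\mathcal R_0$.

The good set is invariant under permutations. With a large enough box and fine enough approximations, its complement has $\Lambda$-measure at most $\epsilon$.

A good sample determines a vector $c\in\mathcal C$, with $+1$ on the cubes occupied by $X$ and $-1$ on those occupied by $Y$. Put $b(c)=1$ if every product of cubes giving $c$ or $-c$ lies in $\mathcal R_0$, and $b(c)=0$ otherwise. By the invariances of $\mathcal R$, a good sample lies in $\mathcal R$ if and only if $b(c)=1$.

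Take $v_1,\dots,v_r$ from Lemma 5. The cubes $C_i'$ are disjoint and compact. So, by Lemma 4, there are locations $T_l'$ and scalars $\lambda_l>0$ such that $\lambda_lk(\cdot,T_l')$ is as close as we wish to the constant $v_{l,i}$ on each $C_i'$. Use the location $T_l'$ exactly $\lfloor N\lambda_l^p\rfloor$ times, or use that many distinct points very close to it. For large $N$, the quantity $n^p\|\mathbf S_n\|_p^p/N$ is then as close as we wish to $\sum_l|\langle c,v_l\rangle|^p$, uniformly over good samples.

Consequently, every good sample in $\mathcal R$ has a strictly larger statistic than every good sample outside $\mathcal R$. Suppose that the observed sample is good and lies in $\mathcal R$. Every permutation with a statistic at least as large then also lies in $\mathcal R$. These permutations form a fraction at most $\alpha$, so the $\ell_p$ permutation test rejects. ∎

### D.2 Proof of Proposition 4.1

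(1) Let $\mathcal R$ reject when some $s_l$ is constant on $X$ and takes the opposite value on all of $Y$. At most $2m$ of the $\binom{2n}n\ge2^n$ splits of a pooled sample are rejected, so $\mathcal R$ has level $\alpha$. It has power one against each pair. Now apply Theorem 4.1, with $\varrho$ equal to twice the density of $R$.

(2) List the pooled sample in random order as $\mathbf z=(z_1,\dots,z_{2n})$. Its labels form a vector $\varepsilon$ in the set $\mathcal S$ of balanced sign vectors. The $p$-th power of the statistic is a homogeneous polynomial of degree $p$ in $\varepsilon$, with coefficients depending on $\mathbf z$. The squared MMD has the same form with $p=2$.

The set $\mathcal A(\mathbf z)$ of rejected labelings is therefore the intersection of $\mathcal S$ with a superlevel set of such a polynomial. These sets form a class of VC dimension at most $(2n)^p+1$, and $|\mathcal A(\mathbf z)|\le\alpha|\mathcal S|$.

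Under $R^{\otimes2n}$, the vectors $s_l(\mathbf z):=(s_l(z_i))_i$, for $l\le m$, are independent and uniform on $\{\pm1\}^{2n}$. Under $(P_l,Q_l)$, the sample $\mathbf z$ has law $R^{\otimes2n}$ conditioned on $s_l(\mathbf z)\in\mathcal S$, and $\varepsilon=s_l(\mathbf z)$. The conditioning event has probability $\rho:=|\mathcal S|/4^n\ge1/(2\sqrt n)$.

Over a class of VC dimension $V$, the expected uniform deviation of empirical frequencies from $m$ independent points is at most $C\sqrt{V/m}$ [4]. The average power is therefore
$$\frac1\rho\,\mathbb E_{R^{\otimes2n}}\Bigl[\frac1m\sum_{l=1}^m\mathbf 1\{s_l(\mathbf z)\in\mathcal A(\mathbf z)\}\Bigr]\le\frac1\rho\Bigl(\alpha\rho+C\sqrt{\frac{(2n)^p}m}\Bigr)\le\alpha+C\sqrt{\frac{(2n)^{p+1}}m}.$$
The power against at least one of the pairs is at most this average. ∎
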